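# Sampling from Energy-Based Models with Proposals That Cannot Be Scored

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi rejection sampling (QRS) trades sampling quality for efficiency, provided that the proposal probability of each sample can be computed. This excludes most latent-variable models and Markov chain Monte Carlo (MCMC) runs. We determine the black-box trade-off for such proposals up to constants and one logarithm. We assume a reverse kernel $r(y|x)$ that guesses the hidden variable, and a computable ratio between the joint proposal $q(y,x)$ and the unnormalized joint target. For a target $p$, with $s$ draws from $q$ and $t$ draws from $r$, the governing quantity is the *coverage*

$$c_{s,t}(x)=\sum_y\min\{s\,q(y,x)/p(x),\ t\,r(y|x)\}.$$

If the coverage is at least $1$ outside a set of target mass $\varepsilon$, a simple sampler reaches total variation error $2\varepsilon$ with both budgets multiplied by $O(\log(1/\varepsilon))$. It does not need the partition function. Conversely, take any finite instance whose coverage is at most $1/20$ on a set of mass $\delta$. Every black-box algorithm limited to $s$ and $t$ draws has error at least $\delta/25$ on a relabeled expansion of that instance or on a comparable instance. One consequence is that the costs of correcting a proposal and of marginalizing its hidden variable add, whereas nested importance weights multiply them. When the partition function is known, we also bound from both sides the distance to the target that can be certified for the uncorrected proposal.

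## 1 Introduction

An energy-based model (EBM) specifies a distribution $p$ through unnormalized scores $P(x)$. Eikema et al. (2021) sample from such models by filtering a global proposal with QRS. They identify *scoring*, the ability to compute the probability of one's own samples, as what separates their method from MCMC. Scores drive the acceptance test, and scores make the divergence diagnostics possible.

This requirement is visible in two places in their experiments. For paraphrasing they use round-trip translation with the intermediate German sentence fixed by beam search. Sampling that sentence would make the proposal probability an intractable sum. For MCMC, their tables list the distance to the target as unknown. The same obstacle arises for diffusion models and for language models that reason before answering.

We ask what the loss of scoring costs. The standard remedy introduces a reverse kernel, which guesses the hidden variable $y$ from the output $x$. One may then apply rejection to the pair $(y,x)$, which pays for correcting a variable that will be discarded. Alternatively, one may average many reverse draws for each proposal, which multiplies two sample sizes. Neither is optimal.

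**Our contributions are the following.**

- We give **a sampler that needs neither marginal scores nor the partition function**. Its error is controlled by one explicit function of the two budgets (Theorem 1).
- We prove **a black-box lower bound near every finite instance**, under hard limits on the number of calls. It matches Theorem 1 up to constants and a factor $\log(1/\varepsilon)$ (Theorem 2).
- We show that **correction and marginalization costs add**. In an explicit example this is a quadratic improvement over nested weights, while rejection on pairs does not converge at all (Section 3).
- Given the partition function, we provide **a total variation diagnostic for unscored samplers, including reversible MCMC**, and a corresponding limit on all black-box diagnostics (Theorems 3 and 4).

## 2 Formal Approach

Let $X$ and $Y$ be countable. An *instance* consists of three objects:

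- an EBM $P\ge0$ on $X$, with $0<Z=\sum_xP(x)<\infty$ and $p=P/Z$;
- a joint proposal $q(y,x)$, with marginal $\omega(x)=\sum_yq(y,x)$;
- a reverse kernel, that is, a distribution $r(\cdot|x)$ on $Y$ for every $x$ with $P(x)>0$.

We make no assumption about supports, and $\omega(x)$ need not be computable. Put

$$H(y,x)=\frac{q(y,x)}{P(x)\,r(y|x)}\in[0,\infty].$$

A **forward call** returns $(y,x)\sim q$ and $H(y,x)$. A **backward call** at a point $x$ with $P(x)>0$ returns $y\sim r(\cdot|x)$ and $H(y,x)$. Neither call produces the ratio $0/0$. Our algorithms use only these calls.

We measure error by $\mathrm{TVD}(p,\pi)=\sum_x(p(x)-\pi(x))_+$. For $p(x)>0$, the **coverage** at budgets $s,t$ is

$$c_{s,t}(x)=\frac1{p(x)}\sum_y\min\{s\,q(y,x),\ t\,p(x)r(y|x)\}.\tag{1}$$

It counts the mass at $x$ that is accessible from both directions, relative to the mass that the target requires. Multiplying both budgets by a constant multiplies the coverage by that constant.

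### 2.1 Challenged Rejection Sampling (CRS)

The sampler holds one candidate and challenges it $m$ times. A challenge draws a new latent and applies the QRS test with the ratio inverted. If the challenge succeeds, the candidate is replaced.

**Algorithm 1: CRS**

```
Require: threshold β > 0, number of challenges m

procedure DRAW
    repeat
        (y,x) ~ q;  u ~ U[0,1]
    until u ≤ 1/(β H(y,x))
    return x

x ← DRAW
repeat m times
    y ~ r(·|x);  u ~ U[0,1]
    if u ≤ β H(y,x) then x ← DRAW
output x
```

DRAW is QRS on pairs. Define

$$a(x)=\sum_y\min\{\beta q(y,x)/P(x),\ r(y|x)\}.\tag{2}$$

A forward call produces and accepts $x$ with probability $P(x)a(x)/\beta$. A challenge displaces $x$ with probability $a(x)$. The same unknown factor occurs in both, so a point that is drawn too rarely is held proportionally longer.

### 2.2 Formal properties of CRS

Proofs are in Appendices A and B.

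**Proposition 1.** *Suppose $\mathbb E_pa>0$, and let $\Delta=\mathbb E_p(1-a)^{m+1}$. The output law $\pi$ of Algorithm 1 satisfies*

$$\pi(x)\ge p(x)\big[1-(1-a(x))^{m+1}\big],\qquad \mathrm{TVD}(p,\pi)\le\Delta.\tag{3}$$

*The algorithm makes $m$ backward calls and, in expectation, at most $(2m+1)\beta/(Z(1-\Delta))$ forward calls.*

At the threshold $\beta_*=Zs/t$ we have $a=c_{s,t}/t$. Although $Z$ is unknown, Appendix A finds $\beta_*$ within a constant factor, at a cost that does not depend on the scale of $P$. This gives the main result.

**Theorem 1 (Main Theorem).** *Let $s,t$ be positive integers, let $0<\varepsilon\le1/2$, and put $g=\lceil\ln(3/\varepsilon)\rceil$. There is an algorithm, given only $s,t,\varepsilon$, that always makes at most $3200\,sg$ forward calls and $145\,tg$ backward calls. On every instance satisfying*

$$p(c_{s,t}<1)\le\varepsilon,\tag{4}$$

*its output is within total variation distance $2\varepsilon$ of $p$.*

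Without a latent variable, the left side of (4) is $p(p/q>s)$. This is the error bound of Eikema et al. for QRS at threshold $sZ$. The logarithm comes with a hard budget even in that case. If $p$ is $q$ conditioned on an event of probability $1/s$, then $n$ proposals all miss the event with probability $(1-1/s)^n$.

For a converse we must exclude algorithms that have the target built in. An *expansion* of an instance splits each $x$ into equally weighted copies. It gives each copy its own equally weighted copies of the latents, and pads the spaces with unused names. This changes neither $Z$, nor $\mathrm{TVD}(p,\omega)$, nor the distributions of $H$ and of the coverage. A *relabeling* permutes the names.

**Theorem 2 (Lower bound).** *Fix an instance with $X,Y$ finite, and positive integers $s,t,n$. Let $\delta=p(c_{s,t}\le1/20)$. There are an expansion $I_0$ and a second instance $I_1$ with the following properties.*

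1. *The partition function of $I_1$ is in $[Z/2,Z]$. Its target $p_1$ and coverage $c^{(1)}$ satisfy, for all $s',t',u>0$,*
$$p_1(c^{(1)}_{s',t'}<u)\le2\,p(c_{s',t'}<2u).$$
2. *Consider any algorithm making at most $s$ forward calls, $t$ backward calls, and $n$ evaluations of $P,q,r$ at arguments of its choice. Its error is at least $\delta/25$ on some relabeling of $I_0$ or $I_1$.*

The first property ensures that $I_1$ is no harder than the given instance, up to constants, by the measure of Theorem 1. The lower bound allows the algorithm to know both instances up to relabeling.

For equal budgets the two theorems have a short summary. Let $n(\varepsilon)$ be the $(1-\varepsilon)$-quantile, under $p$, of

$$\frac{p(x)}{\sum_y\min\{q(y,x),\ p(x)r(y|x)\}}.\tag{5}$$

Then $O(n(\varepsilon)\log(1/\varepsilon))$ calls suffice for error $2\varepsilon$. In the sense of Theorem 2, $n(\varepsilon)/20$ calls are necessary for error $\varepsilon/25$. Thus (5) takes the place of the importance ratio when scoring is unavailable.

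### 2.3 Practical Implications: Estimates

Proofs are in Appendices A and C. Define the *tenure* $N$ of a forward call to be $0$ if DRAW rejects it. Otherwise it is the number of challenges needed to displace it. If $\xi$ is the proposed point, then for every integer $\ell\ge1$,

$$\mathbb E\big[\beta\min(N,\ell)\,\mathbf 1\{\xi=x\}\big]=P(x)\big[1-(1-a(x))^\ell\big].\tag{6}$$

Tenures therefore act as truncated importance weights. In particular, the error bound in (3) equals $1-(\beta/Z)\,\mathbb E\min(N,m+1)$.

**Proposition 2.** *Under the hypotheses of Theorem 1, $Z$ can be estimated to relative error $2\varepsilon$ with probability at least $3/4$. This takes $O(sg/\varepsilon^2)$ forward calls and $O(tg/\varepsilon^2)$ backward calls.*

We can also assess the uncorrected proposal $\omega$. Make one forward call, followed by $k-1$ backward calls at its output. Let $H_0,\dots,H_{k-1}$ be the ratios, and set

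$$V=\Big(1-\frac{k}{Z(H_0+\dots+H_{k-1})}\Big)_+,\qquad U(t)=\mathbb E_p(1-c_{1,t})_+.$$

If $H_0=\infty$, set $V=1$ and make no backward calls.

**Theorem 3 (Diagnostic).** *For every instance, every integer $k\ge1$ and every $t>0$,*

$$\mathrm{TVD}(p,\omega)\le\mathbb EV\le U(t)+\tfrac12\sqrt{t/k}.$$

*Replacing $Z$ by an upper bound $Z'$ increases $\mathbb EV$ by an amount between $0$ and $1-Z/Z'$.*

Since $V\in[0,1]$, averaging gives an upper confidence limit for the distance by Hoeffding's inequality. The function $U(t)$ decreases to $\mathrm{TVD}(p,\omega)$ if $r(y|x)>0$ whenever $q(y,x)P(x)>0$. It can be much larger at a finite budget, and this is unavoidable.

**Theorem 4 (Limit on diagnostics).** *Fix a finite instance, $t\ge2$, a rational $\kappa\in[1/t,1)$, $\eta>0$ and an integer $n$. There is an expansion $I_0$ with the following property. Suppose a procedure is given $Z$ and makes at most $\kappa t/10$ backward calls and $n$ other calls or evaluations. Suppose that on every instance it returns an upper bound on $\mathrm{TVD}(p,\omega)$ with probability at least $9/10$. Then, on some relabeling of $I_0$, its answer is at least $(1-\kappa)U(t)-\eta$ with probability at least $3/4$.*

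## 3 Examples

### 3.1 Three points

The usual nested method assigns each proposal the weight $k/(H_0+\dots+H_{k-1})$, for a fixed $k$. The case $k=1$ is importance sampling on pairs. We compare CRS with QRS applied to these weights.

Let $n>2$, and let $P=p$ be uniform on $\{A,B,C\}$. Take $Y=\{0,1\}$ and

$$q(0,A)=\frac1{3n},\qquad q(1,B)=q(0,C)=\frac13,$$

$$r(0|A)=r(0|C)=1,\qquad r(1|B)=\frac1n.$$

The remaining proposal mass lies on a point with $P=0$. The coverage $c_{n,n}$ equals $1,1,n$ at $A,B,C$. Hence CRS needs $O(n\log(1/\varepsilon))$ calls.

The nested weight is $n$ at $A$, at most $k/n$ at $B$, and $1$ at $C$. For error at most $1/10$, each of $A$ and $B$ must be output at least half as often as $C$. The condition on $A$ forces $\beta\ge n/2$. The condition on $B$ then forces $k\ge n/2$.

The acceptance rate is at most $1/\beta$, and a third of all proposals equal $C$. Nested QRS therefore makes $\Omega(n^2)$ calls per output. With $k=1$ it fails at every threshold.

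### 3.2 Round-trip translation and other latent variables

Let $y$ be a sampled intermediate translation, and let $r$ translate the paraphrase back to the intermediate language. More generally, consider any latent-variable proposal with $\omega>0$ on the support of $p$. Then

$$c_{s,t}(x)=\mathbb E_{y\sim q(\cdot|x)}\min\Big\{s\frac{\omega(x)}{p(x)},\ t\frac{r(y|x)}{q(y|x)}\Big\}.$$

Let $M,J$ be positive integers and $\varepsilon\le1/4$. Suppose that, for $x\sim p$ and $y\sim q(\cdot|x)$, both

$$p(x)\le M\omega(x)\qquad\text{and}\qquad q(y|x)\le J\,r(y|x)$$

hold with probability at least $1-\varepsilon$. By Markov's inequality, they hold with conditional probability at least $1/2$ outside a set of $p$-mass $2\varepsilon$. Thus $p(c_{2M,2J}<1)\le2\varepsilon$, and error $4\varepsilon$ costs

$$O\big((M+J)\log(1/\varepsilon)\big)$$

calls. When $J\le M$, this is the order of the bound for rejection sampling with exact scores.

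### 3.3 MCMC as a proposal

Draw $y$ from a scored proposal $q_0$, then draw $x\sim G(y,\cdot)$. Here $G$ is any $p$-reversible kernel, such as a fixed number of Metropolis–Hastings steps. This includes the reset samplers of Eikema et al.

Take $r(y|x)=G(x,y)$. Detailed balance cancels the transition probabilities:

$$H(y,x)=\frac{q_0(y)}{P(y)},\qquad c_{s,t}(x)=\mathbb E_{y\sim G(x,\cdot)}\min\Big\{s\frac{q_0(y)}{p(y)},\ t\Big\}.$$

A backward call is just another run of the chain.

Suppose the support of $p$ is partitioned into modes $X_j$, with $G(x,\cdot)\ge\frac12p(\cdot|X_j)$ for $x\in X_j$. Suppose also that

$$\sum_{y\in X_j}\min\{q_0(y),p(y)\}\ge\gamma\,p(X_j)\quad\text{for all }j.$$

Then $c_{n,n}\ge n\gamma/2$, so $O(\gamma^{-1}\log(1/\varepsilon))$ runs suffice. The chain need not move between modes, and $q_0$ may vanish on most of each mode.

For diagnostics, detailed balance gives $p(x)c_{1,t}(x)=\sum_y\min\{q_0(y),tp(y)\}G(y,x)$. Consequently,

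$$U(t)\le\mathrm{TVD}(p,\omega)+\sum_y(q_0(y)-tp(y))_+.$$

If $Z$ is known and $q_0\le tp$, Theorem 3 estimates the distance of the chain from its target to within $\varepsilon$, with constant confidence, using $O(t/\varepsilon^4)$ runs. This requires no mixing assumption.

### 3.4 Annealed paths

In annealed importance sampling, $y$ is a path and $1/H$ is the usual weight. As a solvable model of accumulated error, suppose

$$ZH(y,x)=\rho(x)\prod_{i=1}^d\frac{f(y_i)}{b(y_i)},\qquad M^{-1}\le\rho(x)\le M.$$

Here $M$ is fixed, $f$ and $b$ are positive distributions on a finite set, and the $y_i$ are independent with law $b$ under $r(\cdot|x)$.

Chernoff's theorem (1952) states that

$$\sum_y\min\{f^{\otimes d}(y),b^{\otimes d}(y)\}=e^{-dC+o(d)},\qquad C=-\min_{0\le\theta\le1}\ln\sum_v f(v)^\theta b(v)^{1-\theta}.$$

Hence $c_{n,n}\ge ne^{-dC+o(d)}$. Sampling and estimating $Z$ to fixed accuracy both take $e^{dC+o(d)}$ calls. Averaging the path weights needs $e^{dD_{\mathrm{KL}}(b\|f)+o(d)}$ draws (Chatterjee and Diaconis, 2018). For $f$ close to $b$, the exponent $C$ is about one quarter of this divergence.

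## 4 Related Work

For scored proposals, the trade-off of Eikema et al. (2021) is now well understood. Block and Polyanskiy (2023) give minimax bounds for approximate rejection sampling. Verine et al. (2024) identify the optimal acceptance function at a given budget, and Shin et al. (2026) remove the threshold parameter. These results use the marginal importance ratio. Here that ratio is unavailable.

Reverse kernels underlie annealed importance sampling (Neal, 2001) and sequential Monte Carlo samplers (Del Moral et al., 2006). Nested weights are developed by Sobolev and Vetrov (2019) and Lew et al. (2022), whose setting is the closest to ours. Section 3.1 separates CRS from a fixed inner sample size. Theorem 2 limits what any adaptive use of the same calls can add.

The importance of overlap goes back to Bennett (1976). It also appears in bridge sampling (Meng and Wong, 1996) and linked importance sampling (Neal, 2005), which estimate ratios of normalizing constants. The basic move in Algorithm 1 is not new either. It is a two-level tempering move (Geyer and Thompson, 1995), related to the artificial atom of Brockwell and Kadane (2005) and to nonequilibrium candidate moves (Nilmeier et al., 2011). Our calibration extends the priorities used for incremental pruning by Eikema et al. Our contribution is the finite-budget characterization (1), its attainment without $Z$ or target samples, and the lower bound near every finite instance.

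Theorem 3 adapts the auxiliary-variable diagnostics of Grosse et al. (2016) and Cusumano-Towner and Mansinghka (2017) to total variation. Couplings provide other upper bounds (Biswas et al., 2019), and Bhatnagar et al. (2011) prove worst-case computational hardness of convergence testing. Theorem 4 instead bounds the value that can be certified for each instance at a given budget.

## 5 Conclusions

Given a reverse kernel and a computable joint ratio, a proposal does not have to score its outputs in order to be corrected. The cost depends on the overlap of the forward and backward joint distributions at each output, and CRS attains it up to constants and a logarithm.

The lower bounds concern black-box algorithms with hard budgets. They do not exclude gains from the internal structure of a model, and they do not determine the optimal expected cost. We have not optimized constants or evaluated CRS experimentally.

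## A Properties of CRS: proofs

**Equation (6).** A forward call produces and accepts $x$ with probability

$$\sum_y\min\{q(y,x),P(x)r(y|x)/\beta\}=P(x)a(x)/\beta.$$

Given $x$, challenges succeed independently with probability $\sum_yr(y|x)\min\{1,\beta H(y,x)\}=a(x)$. Therefore

$$\Pr(\xi=x,\ N>j)=\frac{P(x)a(x)}\beta(1-a(x))^j.$$

Summing over $j=0,\dots,\ell-1$ proves (6). Summing also over $x$ and letting $\ell\to\infty$ gives

$$\mathbb EN\le Z/\beta.\tag{7}$$

**Proposition 1.** Put $\bar a=\mathbb E_pa$. DRAW has law $\nu=pa/\bar a$. The held point is a Markov chain started from $\nu$, with kernel

$$Q(x,x')=(1-a(x))\mathbf 1\{x=x'\}+a(x)\nu(x').$$

In $L^2(p)$,

$$\langle f,Qf'\rangle=\mathbb E_p[(1-a)ff']+\mathbb E_p[af]\,\mathbb E_p[af']/\bar a.$$

So $Q$ is self-adjoint and positive semidefinite. Also $Q1=1$.

Let $u_j$ be the probability that challenge $j$ succeeds. Write $a=\bar a+f$, where $f\perp1$. For $j\ge1$,

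$$u_j=\frac{\langle a,Q^{j-1}a\rangle}{\bar a}=\frac{\bar a^2+\langle f,Q^{j-1}f\rangle}{\bar a}\ge\bar a.$$

Set $u_0=1\ge\bar a$. Decomposing according to the last use of DRAW,

$$\pi(x)=\sum_{j=0}^mu_j\,\nu(x)(1-a(x))^{m-j}\ge p(x)\big[1-(1-a(x))^{m+1}\big].$$

This proves (3).

The tenures $N_i$ of successive forward calls are i.i.d., if we continue challenging the last candidate for the analysis. The number of forward calls is the first $n$ with $\sum_{i\le n}\min(N_i,m+1)\ge m+1$. At that time the sum is at most $2m+1$. By (6), each term has mean $Z(1-\Delta)/\beta$. Wald's identity gives the cost bound. ∎

**Theorem 1.** Assume (4), and put $\beta_*=Zs/t$.

*Step 1: total tenure.* For $\beta\ge\beta_*$, we have $a\ge c_{s,t}/t$. Hence $a\ge1/t$ on a set of $p$-mass at least $1-\varepsilon$. By (6),

$$\mathbb E\min(N,t)\ge\frac Z\beta(1-\varepsilon)(1-e^{-1})\ge\frac Z{4\beta}.$$

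The multiplicative Chernoff bound for independent variables in $[0,t]$ gives

$$\Pr\Big(\sum_{i\le n}N_i\le\frac{nZ}{8\beta}\Big)\le\exp\Big(-\frac{nZ}{32\beta t}\Big).\tag{8}$$

*Step 2: calibration.* Make $128s$ forward calls, with ratios $H_{i,0}$. Let $H_{i,1},H_{i,2},\dots$ be the ratios from backward calls at the $i$th point, generated only when needed. With independent uniform variables $u_{i,j}$, define

$$L_{i,0}=\frac1{u_{i,0}H_{i,0}},\qquad L_{i,j}=\min\Big\{L_{i,j-1},\frac{u_{i,j}}{H_{i,j}}\Big\}.$$

A row starting at zero is identically zero and needs no backward calls. For each fixed $\beta>0$, the tenure at threshold $\beta$ is almost surely

$$N_i(\beta)=\#\{j\ge0:L_{i,j}>\beta\}.$$

Let $\hat\beta$ be the $16t$-th largest entry of the array, counting multiplicity. The rows are nonincreasing. We can therefore find $\hat\beta$ with fewer than $16t$ backward calls, by repeatedly removing the largest current entry and generating the next entry of its row. By construction,

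$$\hat\beta>\beta\iff\sum_iN_i(\beta)\ge16t.$$

At $\beta_*$, inequality (8) gives $\Pr(\hat\beta\le\beta_*)\le e^{-4}$. At $64\beta_*$, inequality (7) bounds the expected total tenure by $2t$. Markov's inequality then gives $\Pr(\hat\beta>64\beta_*)\le1/8$. Thus $\hat\beta\in[\beta_*,64\beta_*]$ with probability at least $3/4$.

Let $\beta$ be the median of $8g+1$ independent repetitions. By Hoeffding's inequality, it lies in this interval except with probability $e^{-g}\le\varepsilon/3$.

*Step 3: sampling.* Run Algorithm 1 with fresh randomness, $m=tg$, and a limit of $2048sg$ forward calls. If $\beta=0$, or if the limit does not suffice, output any previously drawn point.

Fix $\beta\in[\beta_*,64\beta_*]$. The limit fails to suffice only if the first $2048sg$ tenures sum to at most $tg$. For $n=2048sg$, the threshold in (8) is at least $4tg$, and the right side is at most $e^{-g}$. So this failure has probability at most $\varepsilon/3$.

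Without the limit, Proposition 1 bounds the error by

$$\varepsilon+(1-1/t)^{tg}\le4\varepsilon/3.$$

Adding the two failure probabilities gives $2\varepsilon$.

The number of forward calls is at most $128s(8g+1)+2048sg\le3200sg$. The number of backward calls is at most $16t(8g+1)+tg\le145tg$. ∎

## B The lower bound: proof

The idea is to change how many copies of a point exist while leaving their individual scores unchanged. We normalize the given finite instance so that $Z=1$.

### B.1 Layouts

A *layout* assigns finitely many classes to each $x$. A class has a rational share $\phi\ge0$ and multiplicities $\lambda(y)\ge0$. We require that

- $\sum_y\lambda(y)r(y|x)=1$ for each class with $P(x)>0$;
- the sum of $\phi\lambda(y)q(y,x)$ over all $x$, classes and $y$ is at most $1$.

For a large integer $K$ divisible by the denominators of the shares, build an instance as follows. A class of $x$ contains $\phi K$ points of *type* $x$, each with score $P(x)/K$. Each point owns $\lfloor\lambda(y)K\rfloor$ latents of type $y$. Such a latent has joint probability $q(y,x)/K^2$ with its owner, and reverse probability $r(y|x)/K$. Both values are zero with any other point.

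Rounding leaves reverse mass $O(1/K)$ at each point of positive score. Put it on an additional private latent with forward probability zero. Put any remaining forward mass on an additional pair with $P=0$.

Name each object by its type and a random tag in $\{1,\dots,K^3\}$, with all tags distinct. The additional objects have separate types and also receive random tags. All evaluations at unused names return zero. The *trivial layout*, with one class and $\phi=\lambda=1$, gives an expansion $I_0$.

Consider also the following *ideal experiment*.

- A forward call creates a new point and latent. It chooses a class of $x$ and a latent type $y$ with probability $\phi\lambda(y)q(y,x)$. With the remaining probability it returns the additional pair.
- A backward call creates a new latent of type $y$ with probability $\lambda(y)r(y|x)$.
- New objects receive independent uniform tags. Names not yet returned are treated as unused.

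**Lemma 1.** *Fix a layout and a bound on the total number of calls and evaluations. Uniformly over algorithms, the real and ideal experiments can be coupled to agree with probability $1-O(1/K)$. This includes whether the output is a used name.*

*Proof.* Couple the calls in order. Rounding changes the law of the class and type by $O(1/K)$ per call. A forward call hits any specified ordinary point with probability $O(1/K)$. A backward call hits any specified latent with probability $O(1/K)$. Repeated ordinary objects therefore have probability $O(1/K)$.

There are $O(K^2)$ objects and $K^3$ tags. So guessing an unseen used name, in a query or in the output, has probability $O(1/K)$. The same bound covers a new ideal tag coinciding with an earlier tag or guess. Outside these events the experiments agree. ∎

In the ideal experiment, evaluations at ordinary objects depend only on their types and on the ownership already observed. They give no further information about the layout.

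### B.2 Proof of Theorem 2

Assume $\delta>0$. First split each $x$ into two types of equal weight. Taking one half of each point of low coverage gives a set $S$ with

$$c_{s,t}\le1/20\ \text{ on }S,\qquad\sigma:=p(S)=\delta/2\le1/2.$$

For $x\in S$, define

$$F_x=\{y:s\,q(y,x)>t\,p(x)r(y|x)\},\qquad\alpha_x=r(F_x|x),\qquad b_x=\sum_{y\notin F_x}q(y,x).$$

Then $c_{s,t}(x)=t\alpha_x+sb_x/p(x)$, so

$$\alpha_x\le\frac1{20t},\qquad b_x\le\frac{p(x)}{20s}.\tag{9}$$

The layout of $I_1$ is trivial outside $S$. For $x\in S$ it has one class, with

$$\phi=\frac12,\qquad\lambda(y)=\begin{cases}2,&y\in F_x,\\[2pt](1-2\alpha_x)/(1-\alpha_x),&y\notin F_x.\end{cases}$$

The reverse probabilities sum to one, and $\phi\lambda\le1$, so this is a valid layout. By (9), $\lambda\ge1-1/(10t)$.

*Property 1.* The new partition function is $Z_1=1-\sigma/2\ge3/4$. The target mass of each type increases by a factor at most $4/3$. At a point of type $x$, the new coverage is

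$$\sum_y\frac{\lfloor\lambda(y)K\rfloor}{K}\min\{s'Z_1q(y,x)/p(x),\ t'r(y|x)\}.$$

For large $K$, this is at least $c_{s',t'}(x)/2$ for all budgets. Property 1 follows.

*Property 2.* Call an ideal transcript for $I_0$ *exceptional* if some forward call returns types $x\in S$ and $y\notin F_x$. By (9), this has probability at most

$$s\sum_{x\in S}b_x\le\sigma/20.$$

Compare the probabilities of any other transcript under the two layouts. Each forward outcome has the same probability, because $\phi\lambda=1$ for that outcome. Each backward outcome is at least $1-1/(10t)$ times as likely under $I_1$. Evaluations and the algorithm's own choices contribute identical factors. The transcript is therefore at least $(1-1/(10t))^t\ge0.9$ times as likely under $I_1$.

Let $\pi_i(S)$ be the probability of outputting a used point of type in $S$ on $I_i$, averaged over tags. Lemma 1 yields, as $K\to\infty$,

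$$\pi_1(S)\ge0.9\,(\pi_0(S)-\sigma/20)-o(1).$$

The two target masses are $\sigma$ and $(\sigma/2)/(1-\sigma/2)\le2\sigma/3$. Suppose the error is at most $\tau$ on every relabeling of both instances. Then

$$\frac{2\sigma}3+\tau\ge0.9\,(0.95\,\sigma-\tau)-o(1).$$

Thus $\tau\ge0.099\,\sigma-o(1)$, which exceeds $\delta/25$ for large $K$. ∎

## C Estimates and diagnostics: proofs

**Proposition 2.** Calibrate $\beta$ as in Appendix A. This fails with probability at most $\varepsilon/3\le1/6$. On success, let $W=\beta\min(N,tg)$. By (6),

$$(1-4\varepsilon/3)Z\le\mathbb EW\le Z,\qquad\mathbb EW^2\le\beta tg\,Z\le64sgZ^2.$$

By Chebyshev's inequality, the average of $n=O(sg/\varepsilon^2)$ copies is within $2\varepsilon Z/3$ of its mean, except with probability $1/24$.

By (7), these copies use at most $nt/s$ backward calls in expectation. Stop if they require more than $24nt/s$, which has probability at most $1/24$. The three failure probabilities sum to at most $1/4$. ∎

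**Theorem 3.** Put $h_j=ZH_j$, and let $\bar h$ be their average. Let $\mathbb E'$ denote expectation when $x\sim p$ and all $k$ latents are independent draws from $r(\cdot|x)$.

On $\{h_0<\infty\}$, the actual experiment has density $h_0$ with respect to this law. Elsewhere $1-V=0$. By symmetry of the latents under $\mathbb E'$,

$$\mathbb E(1-V)=\mathbb E'\big[h_0\min(1,1/\bar h)\big]=\mathbb E'\min(\bar h,1).\tag{10}$$

Thus $\mathbb EV=\mathbb E'(1-\bar h)_+$. Since $\mathbb E'[h_j|x]\le\omega(x)/p(x)$, Jensen's inequality gives the lower bound.

For the upper bound, fix $x$. Write $c=c_{1,t}(x)=\mathbb E'[\min(h_j,t)|x]$, and set

$$v_j=\min(h_j,t)/\max(c,1).$$

These variables are independent and satisfy $v_j\le h_j$. They have mean $\mu=\min(c,1)$ and variance at most $t$. Therefore

$$\mathbb E'[(1-\bar h)_+|x]\le1-\mu+\mathbb E'[(\mu-\bar v)_+|x]\le(1-c)_++\tfrac12\sqrt{t/k}.$$

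Average over $x\sim p$.

Finally, using $Z'$ in the definition of $V$ changes the right side of (10) to $\mathbb E'\min(\bar h,Z/Z')$. This lowers it by at most $1-Z/Z'$. ∎

**Theorem 4.** Normalize $Z=1$. Let $S=\{x:p(x)>0,\ c_{1,t}(x)<1\}$, and define $F_x,\alpha_x,b_x$ as in Appendix B with $s=1$. On $S$ we have $\alpha_x<1/t\le\kappa$.

Keep the trivial layout outside $S$. Give each $x\in S$ two classes:

| Class | Share $\phi$ | $\lambda$ on $F_x$ | $\lambda$ off $F_x$ |
|---|---|---|---|
| heavy | $\kappa$ | $1/\kappa$ | $(1-\alpha_x/\kappa)/(1-\alpha_x)$ |
| light | $1-\kappa$ | $0$ | $1/(1-\alpha_x)$ |

Both classes have normalized reverse probabilities. Their shares sum to one, so $Z$ is unchanged. For each $y$, the sum of $\phi\lambda(y)$ over the two classes is one, so the forward law of types is also unchanged.

In either class, the backward law of types differs from $r(\cdot|x)$ by at most $1/(\kappa t)$ in total variation. By Lemma 1, the procedure's answers on this instance and on $I_0$ can be coupled to agree with probability at least $9/10-o(1)$.

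The light points of type $x$ have target mass $(1-\kappa)p(x)$. Their proposal mass is at most $(1-\kappa)b_x/(1-\alpha_x)$. For $x\in S$,

$$p(x)-\frac{b_x}{1-\alpha_x}=\frac{p(x)(1-\alpha_x)-b_x}{1-\alpha_x}\ge p(x)\big(1-c_{1,t}(x)\big).$$

Summing over $S$, the new instance has total variation distance at least $(1-\kappa)U(t)$ between target and proposal.

A valid procedure must report at least this value there with probability $9/10$. It therefore does so on $I_0$ with probability at least $8/10-o(1)$, averaged over tags. Take $K$ large and choose a relabeling that attains at least the average. ∎
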